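# ROBUSTNESS VERIFICATION OF GAUSSIAN-SMOOTHED DECISION TREES HAS A COMPLEXITY THRESHOLD AT THE $\ell_4$ NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A kernel density decision tree treats its input as uncertain and averages its prediction over noise. Exact verification of its robustness is NP-hard, so existing methods optimize a Euclidean smoothing certificate instead. We study the cost of finding the true worst-case prediction, to a fixed additive error, for an axis-aligned tree with $s$ leaves and a Gaussian kernel. Let the adversary move in an $\ell_q$ ball whose radius is a fixed multiple of the bandwidth. For every $q<4$, we give a randomized algorithm using $s^{1+o(1)}$ arithmetic operations, in any dimension. For $4<q<\infty$, it uses $\exp((\ln s)^{q/2-1+o(1)})$ operations. Under the randomized Exponential Time Hypothesis, the exponent $q/2-1$ is optimal for a small enough constant error. For $\ell_\infty$, we locate the radius at which the problem becomes NP-hard, up to a constant factor. As an application, for $q<4$ the leaf values of a two-class tree can be fitted in polynomial time to a semi-supervised objective defined by true worst-case predictions.

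## 1 INTRODUCTION

Tree-based models are common in applications that use tabular data, and it is often important that a small change of input cannot change their predictions. Kernel density decision trees (KDDTs) (Good et al., 2022) encourage this by spreading each input over a neighborhood. Anonymous (n.d.) builds a semi-supervised method on them, whose robust variant assigns leaf values so as to keep the data far from the decision boundary. That work cites the NP-hardness of computing this distance (Good et al., 2023) and substitutes the certificate of Cohen et al. (2019).

The substitution has two costs. The certificate can greatly understate the true radius, and in $\ell_q$ with $q>2$ it shrinks as $p^{1/q-1/2}$ with the number of features $p$. Moreover, hardness of exact verification leaves open the case that motivates smoothing: the perturbation is comparable to the bandwidth, and a small error in predicted probability is acceptable.

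We show that the complexity of this case changes at $q=4$. Consider a tree with $s$ leaves, leaf values in $[-1,1]$ and a Gaussian kernel of bandwidth $\sigma$. Our randomized algorithm maximizes its prediction over an $\ell_q$ ball of radius $r\sigma$, to additive error $\epsilon$, using
$$s\cdot\exp\big((1+\Gamma)(L/\epsilon)^{c}\big)$$
arithmetic operations. Here $\Gamma$ is given in Table 1, and $c$ depends only on $q$. The factor $L$ is logarithmic in $r$, $1/\epsilon$ and $\ln s$, and also in $p$ when $q=\infty$.

| Norm | $\Gamma$ | For fixed $r$ and small fixed $\epsilon$ |
|---|---|---|
| $1\le q\le 2$ | $r^4$ | $s^{1+o(1)}$ |
| $2<q<4$ | $r^4(\ln s)^{2-4/q}$ | $s^{1+o(1)}$ |
| $q=4$ | $r^4\ln s$ | at most $s^{(\ln\ln s)^{O(1)}}$ |
| $4<q<\infty$ | $r^q(\ln s)^{q/2-1}$ | $\exp((\ln s)^{q/2-1+o(1)})$, conditionally optimal |
| $q=\infty$ | $p\min\{1,r^4\ln s\}$ | NP-hard |

Table 1: The cost of verification (Theorems 1 and 2).

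The lower bounds also match the dependence on the radius. Suppose that $q\ge4$, that $r$ is a power of $\ln s$ with exponent above $-1/2$, and, if $q=\infty$, that $p$ is a power of $\ln s$. If $\Gamma$ is a power of $\ln s$ with exponent above 1, then the randomized Exponential Time Hypothesis (ETH) rules out time $\exp(\Gamma^{1-\eta})$ for every $\eta>0$. In $\ell_\infty$, the problem is trivial for $r\le\epsilon/\sqrt{2\ln s}$ and NP-hard, for small constant $\epsilon$, at a constant multiple of that radius.

The fourth power has a simple origin. Consider a perturbation of $m\ge\ln s$ features by $\delta$ bandwidths each. Guessing one noisy observation of it costs about $m\delta^2$ nats. The tree effectively reads only $\ln s$ features, so about $\delta^2\ln s$ observations suffice to compute a substitute that is as good to first order. The product is $m\delta^4\ln s$. The proof must turn this first-order statement into a global one for a nonconvex function, with many scales $\delta$ present at once.

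## 2 RELATED WORK

A single crisp tree can be verified in linear time, while verifying an ensemble is NP-hard (Kantchelian et al., 2016; Chen et al., 2019). Good et al. (2023), the closest work to ours, prove hardness for a single fuzzy tree. Specialized smoothing certificates exist for trees that use each feature once, under $\ell_0$ perturbations (Lee et al., 2019), and for ensembles of stumps (Horváth et al., 2022). We place no restriction on depth or on reuse of features.

Randomized smoothing applies to arbitrary classifiers, but certificates based on the predicted probabilities alone degrade with dimension for $q>2$ (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020). Gradient information improves them (Levine et al., 2020; Mohapatra et al., 2020). The latter work notes that all derivatives together determine the true radius, without a complexity bound for recovering it. De et al. (2021) reduce dimension using sampled gradients of smoothed functions, and Eldan (2018) relates the complexity of a set of gradients to mean-field approximation. Our focus is $q>2$, where the tree structure matters. Smaller $q$ is included because the same proof covers it.

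Several of our tools are adapted from other areas. Lemma 1 is a Gaussian version of an inequality of O'Donnell & Servedio (2007). Our steps are Frank–Wolfe steps (Frank & Wolfe, 1956), with expensive terms sampled rarely as in Rhee & Glynn (2015). Guessing a sample of an optimal solution goes back to Arora et al. (1995), and following a gradually changing fictitious solution to Mathieu & Schudy (2008). Our change of measure resembles asymptotic coupling for dissipative stochastic equations (Hairer, 2002; Mattingly, 2002).

## 3 METHODS

The algorithm runs a noisy gradient search many times and keeps the best result. To analyze it, we construct a path that starts near an unknown optimum, keeps nearly the optimal value, and gradually forgets its starting point. A search that receives its gradients from this path converges to the path's endpoint. We then bound the relative entropy between that guided search and the real one.

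Let $\mathbb T$ be a binary tree with $s\ge2$ leaves whose nodes compare one feature with a threshold. Each leaf is a box $\mathbb L\subseteq\mathbb R^p$ with a value $v_{\mathbb L}\in[-1,1]$. With $Z$ a standard Gaussian vector, the KDDT prediction is
$$F_\sigma(x)=\sum_{\mathbb L\in\mathbb T}v_{\mathbb L}\,P(x+\sigma Z\in\mathbb L).$$
We translate and rescale so that the input is $0$ and $\sigma=1$, and write $F=F_1$. We drop unused features, so $p<s$. Put
$$\mathbb B=\{x:\|x\|_q\le r\},\qquad \mathrm{OPT}=\max_{x\in\mathbb B}F(x).$$
For $0<\epsilon\le1/2$, the *verification problem* is to find $x\in\mathbb B$ with $F(x)\ge\mathrm{OPT}-\epsilon$.

For classification, take $F$ to be the probability of a rival class minus that of the predicted class, and solve the problem for each rival. A returned value above $0$ gives an adversarial example, and values all below $-\epsilon$ establish robustness. The question remains undecided only if the worst-case margin lies in $[-\epsilon,\epsilon]$.

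Upper bounds count real arithmetic operations. Elementary functions, the Gaussian CDF $\Phi$ and random samples have unit cost. For a set $S$ of features, $x_S$ agrees with $x$ on $S$ and is zero elsewhere.

### 3.1 SENSITIVITY OF A SMOOTHED TREE

Lemma 1 is the only structural property of trees that the algorithm needs.

**Lemma 1.** *For all $x$, $\|\nabla F_\sigma(x)\|_2\le\sqrt{2/\pi}/\sigma$ and $\|\nabla F_\sigma(x)\|_1\le\sqrt{2\ln s}/\sigma$.*

*Proof.* By scaling, take $\sigma=1$. Let $\mathbb L$ be the leaf containing $x+Z$, and let $X=E[Z\mid\mathbb L]$. Then $\nabla F(x)=E[v_{\mathbb L}Z]=E[v_{\mathbb L}X]$. The first bound follows because $E|\langle a,Z\rangle|=\sqrt{2/\pi}$ for a unit vector $a$.

Reveal the path of $x+Z$ one split at a time. The conditional means of $Z$ form a martingale from $0$ to $X$. Every node is a box and the coordinates of $Z$ are independent, so each split changes only one coordinate of the conditional mean. Martingale increments are orthogonal, so $E[XX^T]$ is diagonal. Hence, for every $a\in\{\pm1\}^p$,
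$$\langle a,\nabla F(x)\rangle^2\le E\langle a,X\rangle^2=E\|X\|_2^2 .$$
If a leaf has probability $\mu$ and conditional mean $y$, Jensen's inequality gives
$$e^{\|y\|_2^2}\le E[e^{\langle y,Z\rangle}\mid \text{that leaf}]\le e^{\|y\|_2^2/2}/\mu .$$
Thus $\|y\|_2^2\le2\ln(1/\mu)$. Averaging, $E\|X\|_2^2$ is at most twice the entropy of $\mathbb L$, hence at most $2\ln s$. $\square$

In particular, the sign of $F_\sigma$ is constant on the open $\ell_\infty$ ball of radius $\sigma|F_\sigma(x)|/\sqrt{2\ln s}$ about $x$, in any dimension. Also, the point $0$ solves the verification problem when $r\sqrt{2\ln s}\le\epsilon$.

Set $G=F_{\sqrt3/2}$ and $\Lambda=2\sqrt{\ln s}>1$. Then
$$F(x)=E\,G(x+Z/2),\qquad \|\nabla G\|_2\le1,\qquad\|\nabla G\|_1\le\Lambda. \tag{1}$$
The same gradient bounds hold for $F$. Its Hessian $2E[\nabla G(x+Z/2)Z^T]$ has operator norm at most 2. From now on we assume $r\Lambda>\epsilon$, since otherwise $0$ is a solution.

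### 3.2 GRADIENT PROBES

Fix an internal accuracy $\alpha\in(0,\epsilon]$, to be chosen in Section 3.5. Let $J$ be the least nonnegative integer such that $2^J>p$ or $r\Lambda2^{-J/q}\le\alpha$. Then $J\ge1$, and
$$2^\ell\le p\quad\text{and}\quad r\Lambda2^{-\ell/q}>\alpha\qquad\text{for }0\le\ell<J. \tag{2}$$
Put $M=2^{J+1}$, $\omega=1/M$ and $\tau=1/\ln M<1$.

A *probe at $x$* draws $Y\sim N(x,\frac\tau4I)$, then draws $Y_1,\dots,Y_M$ independently from $N(Y,\frac{1-\tau}4I)$. It returns
$$g=\frac1M\sum_{i}\nabla G(Y_i),\qquad a=\frac1M\sum_i|\nabla G(Y_i)|,$$
where the absolute value is taken coordinatewise. Write $w=E|\nabla G(x+Z/2)|$. By (1), we have $\|w\|_1\le\Lambda$, $\|w\|_2\le1$ and $|\partial_jF(x)|\le w_j$.

Lemma 2, proven in Appendix A, says that the noise in each feature is proportional to that feature's importance. It also bounds how much a probe reveals about its location.

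**Lemma 2.** *A probe at $x$ satisfies $Eg=\nabla F(x)$, $Ea=w$ and*
$$Eg_j^2\le Ea_j^2\le9\max\{w_j,\omega\}^2 .$$
*The relative entropy of a probe at $x$ with respect to a probe at $u$ is at most $2\|x-u\|_2^2/\tau$.*

### 3.3 ONE SEARCH STEP

A step sorts the features into bands by importance and spends a different number of probes on each band. Define
$$\rho_\ell=r\,2^{\ell\max\{0,\,1/2-1/q\}},\qquad \nu_\ell=\min\{1,\Lambda^22^{-\ell}\},\qquad b_\ell=\lceil\rho_\ell^2\nu_\ell/\alpha^2\rceil,$$
$$K=\Big\lceil72\ln\frac{2r\Lambda^2}{\omega\alpha}\Big\rceil,\qquad R=\lceil\rho_J/\alpha\rceil,\qquad V=1+2\sum_{\ell=0}^{J-1}b_\ell\rho_\ell^2 .$$
A point of $\mathbb B$ with at most $2^\ell$ nonzero coordinates has Euclidean norm at most $\rho_\ell$. Also $\rho_J^2\le2\rho_{J-1}^2\le V$.

A *step at $x$* proceeds as follows, with ties broken by fixed rules.

1. Average the vectors $a$ from $K$ probes at $x$ to get $\hat w$. Rank the features by decreasing $\hat w_j$. For $0\le\ell<J$, let $S_\ell$ contain the features with ranks in $[2^\ell,2^{\ell+1})$.
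2. For each band, choose a budget $r_\ell\in\{0,r/R,2r/R,\dots,r\}$.
3. Independently for each band, set $I_\ell=1$ with probability $1/b_\ell$, and $I_\ell=0$ otherwise. If $I_\ell=1$, average the vectors $g$ from $b_\ell$ fresh probes at $x$ to get $\hat g^\ell$. Let $y^\ell$ maximize $\langle\hat g^\ell,y\rangle$ over $y$ supported on $S_\ell$ with $\|y\|_q\le r_\ell$.
4. Return $d=\sum_\ell b_\ell I_\ell\,y^\ell$.

In a *blind* step the budgets are independent and uniform. In a *guided* step, defined for $x\in\mathbb B$, the budget $r_\ell$ is $\|x_{S_\ell}\|_q$ rounded down to the grid. Either kind uses $K+J$ probes in expectation. Let $\Psi(x)$ be the mean of $d$ in a guided step at $x$.

**Lemma 3.** *For $x\in\mathbb B$, a guided step satisfies $E\|d\|_2^2\le V$. Moreover, $\Psi(x)\in\mathbb B$, $\|\Psi(x)\|_2\le\rho_J$, and*
$$\langle\nabla F(x),\Psi(x)-x\rangle\ge-16J\alpha .$$

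*Proof.* Imagine that every $y^\ell$ is computed, regardless of $I_\ell$, and put $y=\sum_\ell y^\ell$. Then $\Psi(x)=Ey$. The bands are disjoint and $\|y^\ell\|_q\le\|x_{S_\ell}\|_q$, so $y\in\mathbb B$. It has fewer than $2^J$ nonzero coordinates, so $\|y\|_2\le\rho_J$. Both properties pass to the mean. Disjointness also gives $E\|d\|_2^2\le\sum_\ell b_\ell\rho_\ell^2\le V$.

Call the ranking *good* if $\hat w_j\ge w_j/2$ whenever $w_j\ge\omega$. There are at most $\Lambda/\omega$ such features. For $K$ independent copies of a nonnegative variable $X$, the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives the Chernoff bound
$$P(\bar X\le EX-t)\le \exp\big(-Kt^2/(2EX^2)\big).$$
By Lemma 2, the ranking is bad with probability at most $(\Lambda/\omega)e^{-K/72}\le\alpha/(2r\Lambda)$. Since $|\langle\nabla F(x),y-x\rangle|\le2r\Lambda$ always, bad rankings contribute at least $-\alpha$ to the expectation.

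Now fix a good ranking. We have $\|\hat w\|_1\le\Lambda$, so for $m\le2^J$ every feature of rank at least $m$ satisfies
$$\max\{w_j,\omega\}\le2\Lambda/m. \tag{3}$$
Lemma 2, (3) and $\|w\|_2\le1$ give, for a fresh probe,
$$\sum_{j\in S_\ell}Eg_j^2\le9\min\{4\Lambda^22^{-\ell},\,1+2^\ell\omega^2\}\le36\nu_\ell .$$
Therefore $E\|(\hat g^\ell-\nabla F(x))_{S_\ell}\|_2\le6\sqrt{\nu_\ell/b_\ell}\le6\alpha/\rho_\ell$.

Let $\tilde x$ be $x_{S_\ell}$ scaled down to $\ell_q$ norm $r_\ell$. Then $\|x_{S_\ell}-\tilde x\|_2\le\rho_\ell/R\le\alpha$, and $\langle\hat g^\ell,y^\ell-\tilde x\rangle\ge0$ by the choice of $y^\ell$. Hence
$$E\langle\nabla F(x),y^\ell-x_{S_\ell}\rangle\ge-2\rho_\ell\,E\|(\hat g^\ell-\nabla F(x))_{S_\ell}\|_2-\alpha\ge-13\alpha .$$
Finally, let $T$ be the set of features outside all bands. If $T$ is nonempty, then $2^J\le p$, so $r\Lambda2^{-J/q}\le\alpha$. By Hölder's inequality and (3),
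$$|\langle\nabla F(x),x_T\rangle|\le r\|w_T\|_1^{1-1/q}\|w_T\|_\infty^{1/q}\le2r\Lambda2^{-J/q}\le2\alpha .$$
The total loss is at most $(13J+3)\alpha\le16J\alpha$. $\square$

### 3.4 CONVERGENCE TO A GLOBAL OPTIMUM

Put $N=\lceil32V/\epsilon^2\rceil$. A *run* starts from $u_1=0$. For $n=1,\dots,N-1$, it takes a blind step at $u_n$, with result $d_n$, and sets
$$u_{n+1}=\frac{n\,u_n+d_n}{n+1}. \tag{4}$$
It returns a point of $\mathbb B$ within Euclidean distance $\epsilon/4$ of the Euclidean projection of $u_N$ onto $\mathbb B$.

We now define a deterministic reference path, which appears only in the analysis. Take a maximizer of $F$ on $\mathbb B$ and zero all but its $2^J-1$ largest coordinates in absolute value. Call the result $x_1$. Fix an integer $H\ge4\rho_J^2/\alpha$ and define
$$\xi_H=x_1,\qquad\xi_{i+1}=\frac{i\,\xi_i+\Psi(\xi_i)}{i+1}\quad(i\ge H),\qquad x_n=\xi_{nH}.$$
By Lemma 3 and convexity, every $\xi_i$ lies in $\mathbb B$ and has Euclidean norm at most $\rho_J$. Summing the recurrence gives
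$$(n+1)x_{n+1}-nx_n=\frac1H\sum_{i=nH}^{(n+1)H-1}\Psi(\xi_i). \tag{5}$$
Since $\|\xi_{i+1}-\xi_i\|_2\le2\rho_J/(i+1)$, we also have
$$\|\xi_i-x_n\|_2\le2\rho_J/n\qquad\text{for }nH\le i<(n+1)H. \tag{6}$$

**Lemma 4.** $F(x_N)\ge\mathrm{OPT}-\alpha(2+16J\ln N)$.

*Proof.* If any coordinate was zeroed in forming $x_1$, then $2^J\le p$, and each such coordinate has size at most $r2^{-J/q}\le\alpha/\Lambda$. Thus $F(x_1)\ge\mathrm{OPT}-\alpha$. By Taylor's theorem, the Hessian bound and Lemma 3,
$$F(\xi_{i+1})\ge F(\xi_i)-\frac{16J\alpha}{i+1}-\frac{4\rho_J^2}{(i+1)^2}.$$
Summed over $H\le i<NH$, these losses are at most $16J\alpha\ln N+4\rho_J^2/H\le16J\alpha\ln N+\alpha$. $\square$

Next we bound the probability that a run finds the end of this path. Define
$$D=\frac{20(K+J)V(1+\ln N)}{\tau}+NJ\ln(R+1).$$

**Lemma 5.** *A run satisfies $\|u_N-x_N\|_2\le\epsilon/4$ with probability at least $e^{-2D}/4$.*

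*Proof.* Define a *guided run* as follows. At time $n$, draw $i_n$ uniformly from $\{nH,\dots,(n+1)H-1\}$, take a guided step at $\xi_{i_n}$, and update $u_n$ by (4). Let the real run draw the same indices and ignore them. Both runs produce a transcript of indices, probe outputs, budgets and coins, and in both $u_n$ is the same function of the transcript. Write $\mathsf P$ for the guided law and $\mathsf Q$ for the real law.

Under $\mathsf P$ the vectors $d_n$ are independent, because the reference path is deterministic. By (5), $E_{\mathsf P}d_n=(n+1)x_{n+1}-nx_n$. Hence
$$n(u_n-x_n)=-x_1+\sum_{l<n}(d_l-E_{\mathsf P}d_l).$$
Lemma 3 and $\|x_1\|_2^2\le V$ now give
$$E_{\mathsf P}\|u_n-x_n\|_2^2\le V/n. \tag{7}$$
By Markov's inequality, the event $\mathcal A=\{\|u_N-x_N\|_2\le\epsilon/4\}$ has $\mathsf P(\mathcal A)\ge1/2$. Combining (6) and (7),
$$E_{\mathsf P}\|u_n-\xi_{i_n}\|_2^2\le 2V/n+8V/n^2\le10V/n .$$

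Apply the chain rule for relative entropy, conditioning on the past and on $i_n$. The coins have the same law in both runs. Each probe contributes at most $2\|u_n-\xi_{i_n}\|_2^2/\tau$ by Lemma 2, and the conditional expected number of probes is $K+J$. Given the ranking, the budgets are deterministic under $\mathsf P$ and uniform under $\mathsf Q$, so they contribute $J\ln(R+1)$. Summing over $n$ gives $\mathrm{KL}(\mathsf P\|\mathsf Q)\le D$.

By data processing, $D\ge\mathsf P(\mathcal A)\ln(1/\mathsf Q(\mathcal A))-\ln2$. Therefore $\mathsf Q(\mathcal A)\ge e^{-2D}/4$. $\square$

The decay in (7) is essential. Later probes are cheaper to guess because the search is already close to the path. Charging every probe at the initial price would put $V^2$ in the exponent in place of $V$.

### 3.5 COMPUTATIONAL COST

Let $L=\ln((2+r)\Lambda/\epsilon)$ for $q<\infty$, and add $\ln p$ to this for $q=\infty$. Note that $L>1$.

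**Theorem 1.** *For every $q\in[1,\infty]$ there is a constant $c$ with the following property. For all $r>0$ and $0<\epsilon\le1/2$, a randomized algorithm solves the verification problem for Gaussian KDDTs with probability at least $2/3$, using at most*
$$s\cdot\exp\big((1+\Gamma)(L/\epsilon)^c\big)$$
*arithmetic operations, with $\Gamma$ as in Table 1. For fixed $r$, $\epsilon$ and $q<4$, this is $s^{1+o(1)}$.*

*Proof.* Implicit constants depend only on $q$.

*Correctness.* Set $\alpha=\epsilon/(AL^2)$ for a constant $A\ge1$. From their definitions, each of $J$, $K$, $1/\tau$, $\ln(R+1)$, $\ln b_\ell$ and $\ln N$ is $O(L+\ln A)$. Thus
$$\alpha(2+16J\ln N)=O\big(\epsilon(1+\ln A)^2/A\big),$$
and we fix $A$ so that this is at most $\epsilon/2$.

Projection onto $\mathbb B$ is nonexpansive and $x_N\in\mathbb B$. On the event of Lemma 5, a run therefore returns a point within distance $\epsilon/2$ of $x_N$. Since $\|\nabla F\|_2\le1$, Lemma 4 shows that its value is at least $\mathrm{OPT}-\epsilon$. The best of $\lceil8e^{2D}\rceil$ independent runs succeeds with probability at least $1-e^{-2}$.

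*Number of runs.* Let $W=\max_{\ell<J}\rho_\ell^4\nu_\ell$. We claim that $\rho_\ell^2\le1+W/\alpha^2$ for $\ell<J$. If $q\le2$ or $\nu_\ell=1$, then $\rho_\ell^4\le W$, which suffices. Otherwise $\rho_\ell^2\nu_\ell=(r\Lambda2^{-\ell/q})^2>\alpha^2$ by (2), which also suffices. Consequently
$$V=O\big(L(1+W/\alpha^2)\big),\qquad D=O(VL^3/\epsilon^2).$$
For $q\le2$ we have $W=r^4$. For $q\ge2$ and $m=2^\ell$,
$$\rho_\ell^4\nu_\ell=r^4m^{1-4/q}\min\{m,\Lambda^2\}.$$
There are three cases.

- If $2\le q\le4$, this expression is largest at $m=\Lambda^2$, so $W\le r^4\Lambda^{4-8/q}$.
- If $4<q<\infty$, then (2) gives $m<(r\Lambda/\alpha)^q$, so $W\le r^q\Lambda^{q-2}\alpha^{4-q}$.
- If $q=\infty$, then (2) gives $m\le p$, so $W\le pr^4\Lambda^2$.

Thus $D\le(1+\Gamma)(L/\epsilon)^{O(1)}$, except when $q=\infty$ and $r^4\ln s>1$. In that case we instead search a grid of spacing at most $2\epsilon/\Lambda$. It has at most $(2+r\Lambda/\epsilon)^p\le e^{pL}$ points and contains a solution by (1).

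*Cost of a run.* Given that a node is reached, its branching probability is a ratio of Gaussian interval probabilities in one feature. A pass up the tree therefore evaluates $F$ or $G$, and a pass down gives the gradient, in $O(s)$ operations. A run uses at most $NM(K+\sum_\ell b_\ell)=e^{O(L)}$ gradients. Forming the bands costs $O(p+J2^J)$ per step, and each $y^\ell$ is given by the equality case of Hölder's inequality.

The projection involves only the at most $N2^J=e^{O(L)}$ nonzero coordinates of $u_N$. The Frank–Wolfe method minimizes $\|y-u_N\|_2^2$ over $\mathbb B$ on those coordinates to additive error $\epsilon^2/16$ in $e^{O(L)}$ operations. By strong convexity, the result is within $\epsilon/4$ of the projection. A run thus costs $se^{O(L)}$, which proves the bound.

Finally, for fixed $r$, $\epsilon$ and $q<4$, we have $L=O(\ln\ln s)$ and $\Gamma\le(\ln s)^{1-\Omega(1)}$, so the exponent is $o(\ln s)$. $\square$

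Repeating the algorithm $O(\ln(1/\zeta))$ times reduces the failure probability to $\zeta$.

### 3.6 ENSEMBLES AND ROBUST LEAF VALUE ASSIGNMENT

The analysis uses only (1), which is preserved by averaging. Theorem 1 therefore holds for a forest that averages KDDTs of a common bandwidth with at most $s$ leaves each. The cost is multiplied by the number of trees.

The algorithm also allows leaf values to be fitted to true worst-case predictions. Fix a tree and write $F^v$ for its prediction with leaf values $v\in[-1,1]^s$. Given $n$ samples $z_i$, with labels $y_i\in\{\pm1\}$ for $i\in\mathbb D_L$ and no labels for $i\in\mathbb D_U$, define
$$\mathcal L(v)=\frac1n\sum_{i\in\mathbb D_L}\max_{x\in\mathbb B}\big(1-y_iF^v(z_i+x)\big)+\frac1n\sum_{i\in\mathbb D_U}\max_{x\in\mathbb B}\big|F^v(z_i+x)-F^v(z_i)\big| .$$
The unlabeled term is a version of the consistency loss of Miyato et al. (2019). It differs from the confidence term used by Anonymous (n.d.).

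**Corollary 1.** *For fixed $r$, $\epsilon$ and $q<4$, leaf values with $\mathcal L(v)\le\min\mathcal L+\epsilon$ can be found with probability at least $2/3$ in $n\ln(2n)\,s^{2+o(1)}$ operations.*

*Proof.* Each summand is a maximum of affine functions of $v$ whose gradients have Euclidean norm at most 2. At any $v$, apply Theorem 1 to $\pm F^v$ around every sample, with error $\epsilon/2$. This gives an affine minorant of $\mathcal L$ that is within $\epsilon/2$ of $\mathcal L$ at $v$.

Run projected gradient descent on these minorants from $v=0$ for $T=\lceil16s/\epsilon^2\rceil$ steps. The average regret is at most $2\sqrt{s/T}\le\epsilon/2$, so by convexity the average iterate is $\epsilon$-optimal. Reduce the failure probability of each call to $1/(6nT)$ by repetition. $\square$

## 4 LOWER BOUNDS

The lower bounds concern the usual bit model of computation. Randomized ETH states that, for some $\delta_0>0$, no bounded-error algorithm solves 3SAT on $n$ variables in time $2^{\delta_0 n}$.

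We use a standard consequence of sparsification (Impagliazzo et al., 2001), quasilinear-size PCPs (Dinur, 2007) and linear-size gadget reductions (Papadimitriou & Yannakakis, 1991). For a loopless multigraph $(U,\mathcal E)$ with $n$ vertices, none isolated, let
$$\mathrm{val}=\max_{\chi\in\{\pm1\}^U}\frac1{|\mathcal E|}\sum_{uv\in\mathcal E}(-\chi_u\chi_v)\in[0,1].$$
There are constants $\gamma\in(0,1)$ and $\Delta$ such that, given $\theta$ and such a graph of maximum degree at most $\Delta$, it is NP-hard to distinguish $\mathrm{val}\ge\theta+\gamma$ from $\mathrm{val}\le\theta-\gamma$. Under randomized ETH, this *gap problem* has no bounded-error algorithm of time $\exp(n^{1-\eta})$, for any $\eta>0$.

We encode a vertex by a majority vote. Fix an odd $t$ and an integer $1\le k\le n$. Give each vertex $u$ a block of $t$ features, and add one selector feature. Let $B_u\in\{\pm1\}$ be the majority of the signs of the noisy features in block $u$. At input $x$, the $B_u$ are independent, with means $\beta_u(x)$. Write $\beta(\delta)$ for this mean when every coordinate of the block equals $\delta\ge0$. Monotonicity gives $|\beta_u(x)|\le\beta(\|x\|_\infty)$, and Appendix B shows that
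$$\beta(\delta)\ge\tfrac14\min\{1,\delta\sqrt t\},\qquad \beta(\delta)\ge1-2e^{-2t\min\{1,\delta\}^2/9}. \tag{8}$$

**Lemma 6.** *There is an absolute constant $\epsilon_0>0$ with the following property. Suppose that $\bar\beta$ and $\delta$ satisfy:*

1. *$|\beta_u(x)|\le\bar\beta$ for all $u$ and all $x\in\mathbb B$, and $1/4\le k\bar\beta^4\le1$;*
2. *$\beta(\delta)^2\ge(1-\gamma/2)\bar\beta^2$ and $(nt)^{1/q}\delta\le r$.*

*Then one can construct a tree with $nt+1$ features and $O(n(1+r)4^{kt})$ leaves, in time polynomial in this bound, such that verifying it with error $\epsilon_0$ decides the gap problem.*

*Proof.* Color the edges greedily with at most $2\Delta$ colors and divide the color classes into pieces. This gives matchings $\mathcal E_1,\dots,\mathcal E_m$ of at most $k$ edges each. Since $k\le n\le2|\mathcal E|$,
$$m\le|\mathcal E|/k+2\Delta\le5\Delta|\mathcal E|/k .$$
Put $C=80\Delta/\gamma$, $\epsilon_0=C^{-2}$ and
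$$X_i=-\frac1{C\sqrt k}\sum_{uv\in\mathcal E_i}B_uB_v .$$
Let $\mathbb T_i$ be the tree of depth at most $2kt$ that reads the relevant signs and outputs $X_i$ clipped to $[-1,1]$. The products within a matching are independent, so on $\mathbb B$ we have $EX_i^2\le(1+k\bar\beta^4)/C^2\le2\epsilon_0$. Since $\max\{|z|-1,0\}\le z^2/4$, clipping changes the mean by at most $\epsilon_0/2$.

The top of the tree uses the selector feature to choose $i$. Let $h=\epsilon_0/4$, and label consecutive intervals of length $h/m$ cyclically by $1,\dots,m$. Keep the intervals that meet $[-r-2C,r+2C]$, attach $\mathbb T_i$ to those labeled $i$, and output $0$ elsewhere. This gives the stated size.

The Gaussian density has total variation below 1, so its Riemann sums of mesh $h$ are within $h$ of 1. In the infinite labeling, each label therefore has probability between $(1-h)/m$ and $(1+h)/m$, whatever the input. On $\mathbb B$, the discarded intervals have probability at most $1/(4C^2)$ by Chebyshev's inequality. Combining the three errors, for $x\in\mathbb B$,
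$$\Big|F(x)-\frac1{Cm\sqrt k}\sum_{uv\in\mathcal E}\big(-\beta_u(x)\beta_v(x)\big)\Big|\le\epsilon_0 .$$

By multilinearity, the sum is at most $\bar\beta^2|\mathcal E|\,\mathrm{val}$. Setting block $u$ to $\delta\chi_u$ for an optimal $\chi$, and the selector to $0$, gives a point of $\mathbb B$ where the sum equals $\beta(\delta)^2|\mathcal E|\,\mathrm{val}$. Define
$$\lambda=\frac{|\mathcal E|\bar\beta^2}{Cm\sqrt k}\ge\frac1{10\Delta C}.$$
Then $\epsilon_0\le\lambda\gamma/8$ and $|\mathrm{OPT}-\lambda\,\mathrm{val}|\le\lambda\gamma/2+\epsilon_0$. The value of any solution is thus within $3\lambda\gamma/4$ of $\lambda\,\mathrm{val}$. Evaluating it to constant precision decides the gap problem. $\square$

**Theorem 2.** *Consider the verification problem for Gaussian KDDTs with error $\epsilon_0$.*

*(a) Fix $q\in[4,\infty]$, $r_0>0$ and $a>-1/2$, and let $r=r_0(\ln s)^a$. If $q=\infty$, also fix $b$ and restrict to $p\le(\ln s)^b$. Put*
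$$\kappa=\begin{cases}qa+q/2-1,&q<\infty,\\ b+\min\{0,4a+1\},&q=\infty,\end{cases}$$
*so that $\Gamma=O((\ln s)^\kappa)$. If $\kappa>1$ and randomized ETH holds, then no bounded-error algorithm has running time $\exp((\ln s)^{\kappa-\eta})$, for any $\eta>0$. In particular, under this hypothesis there is no polynomial-time algorithm for any fixed $r>0$ and $q>4$.*

*(b) For $q=\infty$, the problem is NP-hard at $r=r_1/\sqrt{\ln s}$, where $r_1$ is an absolute constant, and at every fixed $r>0$.*

*Proof.* We take $s=2^d$ and arrange that $kt\le d/4$ and $n(1+r)=o(2^{d/2})$. For large $n$, the tree of Lemma 6 then has at most $s$ leaves. Redundant splits bring the number to exactly $s$.

*Part (a), $q<\infty$.* Take $k=1$ and $\bar\beta=1$, and let $t$ be the largest odd integer at most $d/4$. By (8), there is an absolute constant $C'$ such that $\delta=C'/\sqrt t$ gives $\beta(\delta)^2\ge1-\gamma/2$ for large $t$. The remaining condition of Lemma 6 is
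$$n\le(r/C')^q\,t^{q/2-1}=\Theta(d^\kappa),$$
which holds for a suitable $d=\Theta(n^{1/\kappa})$.

*Part (a), $q=\infty$.* Let $t$ be the least odd integer at least $1024/(r^4d)$. Then $t=\Theta(\max\{1,d^{-4a-1}\})$, which is $o(d)$ because $a>-1/2$. Take $\delta=r$ and $\bar\beta=\beta(r)$, and choose a positive integer $k$ with $1/4\le k\bar\beta^4\le1$. By (8), for large $d$,
$$kt\le256\max\{t,\,1/(r^4t)\}\le d/4 .$$
The restriction $nt+1\le(\ln s)^b$ allows $n=\Theta(d^b/t)=\Theta(d^\kappa)$, so again we may take $d=\Theta(n^{1/\kappa})$. Since $\kappa>1$, we also have $k\le d\le n$.

In both cases, the assumed algorithm would decide the gap problem in time
$$2^{O(d)}+\exp(d^{\kappa-\eta})=\exp\big(O(n^{1/\kappa}+n^{1-\eta/\kappa})\big),$$
contradicting randomized ETH.

*Part (b).* Use $k$, $\bar\beta$, $t$ and $\delta$ from the first case, now with $d=\lceil4\log_2n\rceil$. For $q=\infty$, the only remaining condition is $r\ge C'/\sqrt t$. It holds at $r=r_1/\sqrt{\ln s}$ for a large enough constant $r_1$, and at any fixed $r>0$ once $n$ is large. Since $s=O(n^4)$, the reduction takes polynomial time. $\square$

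## 5 CONCLUSIONS

At a fixed radius relative to the bandwidth and a fixed additive error, Gaussian-smoothed trees can be verified with almost linearly many operations in every $\ell_q$ norm with $q<4$. Under randomized ETH, polynomial time is impossible for every $q>4$ at small constant error, and for finite $q>4$ our algorithm attains the optimal power of $\ln s$ in the exponent.

Three limitations remain. The results are asymptotic, and the powers of $L/\epsilon$ are too large for the algorithm to be practical as analyzed. At $q=4$ with fixed radius, we do not determine whether $s^{(\ln\ln s)^{O(1)}}$ can be improved to a polynomial. Finally, the choice of kernel matters. With a uniform kernel on $[-1,1]^p$, a tree with $p+1$ leaves can test whether any feature exceeds 1, and its prediction changes by a constant under an $\ell_\infty$ shift of $2/p$. The $\ell_1$ bound of Lemma 1 therefore has no analogue for that kernel.

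## REFERENCES

Anonymous. Semi-supervised learning of tree-based models using uncertain interpretation of data. Manuscript, n.d.

S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *STOC*, 1995.

A. Blum, T. Dick, N. Manoj, and H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

H. Chen, H. Zhang, S. Si, Y. Li, D. Boning, and C.-J. Hsieh. Robustness verification of tree-based models. *NeurIPS*, 2019.

J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

A. De, E. Mossel, and J. Neeman. Robust testing of low-dimensional functions. *STOC*, 2021.

I. Dinur. The PCP theorem by gap amplification. *JACM*, 2007.

R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*, 2018.

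M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.

J. Good et al. Kernel density decision trees. 2022.

J. Good et al. Verification of fuzzy decision trees. *IEEE Transactions on Software Engineering*, 2023.

M. Hairer. Exponential mixing properties of stochastic PDEs through asymptotic coupling. *Probability Theory and Related Fields*, 2002.

M. Horváth, M. Müller, M. Fischer, and M. Vechev. (De-)randomized smoothing for decision stump ensembles. *NeurIPS*, 2022.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

A. Kantchelian, J. D. Tygar, and A. Joseph. Evasion and hardening of tree ensemble classifiers. *ICML*, 2016.

A. Kumar, A. Levine, T. Goldstein, and S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.

G.-H. Lee, Y. Yuan, S. Chang, and T. Jaakkola. Tight certificates of adversarial robustness for randomly smoothed classifiers. *NeurIPS*, 2019.

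A. Levine, A. Kumar, T. Goldstein, and S. Feizi. Tight second-order certificates for randomized smoothing. arXiv:2010.10549, 2020.

C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: go greedy. *SODA*, 2008.

J. Mattingly. Exponential convergence for the stochastically forced Navier–Stokes equations and other partially dissipative dynamics. *Communications in Mathematical Physics*, 2002.

T. Miyato, S. Maeda, M. Koyama, and S. Ishii. Virtual adversarial training: a regularization method for supervised and semi-supervised learning. *IEEE TPAMI*, 2019.

J. Mohapatra, C.-Y. Ko, T.-W. Weng, P.-Y. Chen, S. Liu, and L. Daniel. Higher-order certification for randomized smoothing. *NeurIPS*, 2020.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.

R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 2007.

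C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

## A PROOF OF LEMMA 2

Each $Y_i$ has law $N(x,I/4)$, which gives the two means. Also $|g_j|\le a_j$.

Let $h(z)=|\partial_jG(x+z/2)|$, so that $0\le h\le1$ and $Eh(Z)=w_j$. Define $(Th)(z)=Eh(\sqrt\tau z+\sqrt{1-\tau}Z)$. The hypercontractive inequality of Nelson (1973) states that $\|Th\|_2\le\|h\|_{1+\tau}$, with norms taken under the standard Gaussian measure.

Writing $Y=x+\sqrt\tau Z'/2$, we have $E[a_j\mid Y]=(Th)(Z')$. The $Y_i$ are independent given $Y$, so
$$Ea_j^2\le\|Th\|_2^2+\frac{Eh(Z)^2}M\le w_j^{2/(1+\tau)}+\omega w_j .$$
Put $\bar w=\max\{w_j,\omega\}\le1$. Since $2/(1+\tau)\ge2-2\tau$ and $\omega^{-\tau}=e$,
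$$w_j^{2/(1+\tau)}\le\bar w^{2-2\tau}\le e^2\bar w^2 .$$
Thus $Ea_j^2\le(e^2+1)\bar w^2\le9\bar w^2$.

A probe depends on its location only through $Y$. By data processing, the relative entropy between probes at $x$ and $u$ is at most
$$\mathrm{KL}\big(N(x,\tfrac\tau4I)\,\|\,N(u,\tfrac\tau4I)\big)=2\|x-u\|_2^2/\tau .\qquad\square$$

## B PROOF OF THE MAJORITY ESTIMATES

Each sign in a block has mean $\mu=2\Phi(\delta)-1$. By concavity and $2\Phi(1)-1>2/3$, we have $\mu\ge\frac23\min\{1,\delta\}$. Hoeffding's inequality gives $1-\beta(\delta)\le2e^{-t\mu^2/2}$, which implies the second estimate in (8).

Let $\phi(\mu)$ be the mean of the majority of $t$ independent signs of mean $\mu$. Then $\phi(0)=0$ and
$$\phi'(\mu)=t\binom{t-1}{(t-1)/2}2^{-(t-1)}(1-\mu^2)^{(t-1)/2}\ge0 .$$
We have $\binom{t-1}{(t-1)/2}2^{-(t-1)}\ge1/\sqrt{2t}$, and $(1-\mu^2)^{(t-1)/2}\ge e^{-1/2}$ when $\mu^2\le1/t$. Integrating gives $\phi(\mu)\ge(2e)^{-1/2}\min\{1,\mu\sqrt t\}$. Since $\frac23(2e)^{-1/2}>\frac14$, the first estimate follows. $\square$
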